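# Frequency domain tests of spatial covariance structure on fixed and increasing domains, up to the root-$n$ rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Hala, Bandyopadhyay, Lahiri and Nordman obtained chi-square limits for empirical likelihood tests of spectral moment conditions with irregularly located spatial data. Their theorem needs an expanding sampling region, and its resolution is limited by the volume of that region, however large the sample size $n$. We prove chi-square limits, for both parameter tests and moment tests, that also hold on a fixed region. The estimating functions are Fourier transforms of compactly supported kernels, dilated to a frequency scale that may be as high as the reciprocal spacing of the sites. The likelihood is formed from blocks of local $U$-statistics. The sites are i.i.d. with an unknown positive Lipschitz density, which needs $\lceil d/2\rceil$ weak derivatives in dimension $d$. The rescaled increments of the field must be weakly dependent and nondegenerate. We verify this for Matérn-type Gaussian fields and for a class of non-Gaussian shot noise fields. At the finest scale, the detection rate is $n^{-1/2}$ and the limits are taken jointly over the field and the sites. At slightly coarser scales, they also hold almost surely given the sites. Gaussian lower bounds match these rates. One consequence is a nonparametric test of isotropy that detects geometric anisotropy of a Matérn field at the optimal rate $n^{-1/2}$, on fixed and increasing domains alike.

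*Keywords:* empirical likelihood; fixed domain asymptotics; isotropy; spectral moment conditions; stochastic sampling

## 1. Introduction

Many hypotheses about spatial covariance can be written as moment conditions $\int G_\theta(\omega)\phi(\omega)\,d\omega=0$. Here $\phi$ is the spectral density and $G_\theta$ is a vector of $r$ functions indexed by $\theta\in\mathbb R^p$. Building on [2], Van Hala, Bandyopadhyay, Lahiri and Nordman [25] (henceforth [VBLN]) constructed an empirical likelihood (EL) for such conditions from $n$ observations at random sites in a region of volume proportional to $\lambda_n^d$. Their main result, Theorem 4, gives a $\chi^2_p$ limit for testing $\theta$ and a $\chi^2_{r-p}$ limit for testing the moment condition itself. It covers pure and mixed increasing domain sampling (PID and MID), and does not require Gaussianity, uniform sites or variance estimation.

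That theorem requires $\lambda_n\to\infty$, so it excludes fixed domain (FD) sampling. Its local alternatives lie at distance at least $\lambda_n^{-\kappa d/2}$ for some $\kappa<1$. Better use of the periodogram can at most improve this to $\lambda_n^{-d/2}$: by Theorem 4 below, no test of a fixed moment condition does better for Gaussian fields with power-law spectra. To profit from dense sampling, the moment condition must move to higher frequencies as the sites fill in.

We therefore study

$$\int_{\mathbb R^d}G_\theta(\omega/\tau_n)\,\phi(\omega)\,d\omega=0, \tag{1.1}$$

where the user chooses the frequency scale $\tau_n$. A hypothesis such as isotropy implies conditions (1.1) at every scale. Put $L_n=\lambda_n\tau_n$. Under the smoothness, weak dependence, nondegeneracy and identification conditions of Section 2.3, our main result (Theorem 3) has the following features.

(a) Both chi-square limits hold whenever $L_n\to\infty$ and $L_n^d=O(n)$. One statistic thus serves for PID, MID and FD sampling, in every dimension.

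(b) Parameters are estimated, and violations of (1.1) are detected, at the rate $L_n^{-d/2}$. This can be $n^{-1/2}$ in all three regimes. Theorems 1 and 4 give matching Gaussian lower bounds.

(c) The site density is unknown. The field may be non-Gaussian, may have an unknown polynomial trend, and need only have stationary increments of some order.

(d) The underlying central limit theorem is proved, whereas it is assumed in Condition (C.4)(ii) of [2].

The result concerns a new statistic and does not contain the theorem of [VBLN]. Our $G_\theta$ must come from a compactly supported kernel, which excludes indicator functions and single cosines. For $d\ge3$, the site density needs more than Lipschitz continuity. Convergence almost surely given the sites, the mode used in [VBLN], is proved when $L_n^d\log n=o(n)$. Otherwise our limits average over the sites.

The main idea is as follows. Under irregular sampling, leakage from low frequencies hides a decaying spectrum from the periodogram well below the sampling frequency. We instead work in cells of side $1/\tau_n$, which may contain only a bounded number of sites on average. In each cell, some sites are used to remove a local polynomial, some correct for the site density, and two evaluate the kernel. Averaging over all assignments of these roles gives a quadratic form with bounded coefficients. Its mean is proportional to the left side of (1.1), up to an error that is negligible even at the rate $n^{-1/2}$.

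Section 2 sets out the framework. Sections 3 and 4 treat isotropy and variogram fitting. Section 5 gives the general theorem and a lower bound, Section 6 contains the proofs, and Section 7 concludes.

We close the introduction with related work. On increasing domains, Subba Rao [24] studies Fourier statistics at the rate $\lambda_n^{-d/2}$. Eckle, van Delft and Dette [7] control their edge bias for $d\le3$ and obtain an isotropy test for uniform sites under MID. On fixed domains, quadratic variations of gridded data give smoothness estimates [11,12], anisotropy estimates [1] and isotropy tests [21]. For irregular sites, Loh [14] and Loh, Sun and Wen [15] obtain consistent estimators for isotropic Gaussian models. Castruccio [5] develops efficient likelihood inference for parametric Gaussian families, and notes that a spectral moment estimator loses its grid rate at random sites. Geoga and Beckman [9] reduce leakage by quadrature weights.

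Several of our tools are borrowed. Increments that annihilate polynomials go back to Matheron [16]. Unbiased random quadrature that is exact on polynomials appears in [8,10], and squared determinant weights in [8]. Our density correction is in the spirit of the higher order $U$-statistic corrections of [22]. The likelihood is the blockwise EL of Kitamura [13], which was used for marginal parameters of irregular spatial data in [26]. Its maximization is analyzed along the lines of [18,20].

## 2. Preliminaries

### 2.1. Spatial sampling scheme

A real, jointly measurable field $Z$ is observed at $s_i=\lambda_nX_i$, $i=1,\dots,n$. The vectors $X_1,X_2,\dots$ are i.i.d. and independent of $Z$, with density $f$ on a set $\mathcal D_0\subset[-1/2,1/2]^d$. PID means $n/\lambda_n^d\to c_*\in(0,\infty)$. MID means $\lambda_n\to\infty$ and $n/\lambda_n^d\to\infty$. FD means that $\lambda_n$ is constant.

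Fix an integer $m\ge0$. Let $\mathcal P$ be the space of polynomials of degree less than $m$, and let $q=\dim\mathcal P$. A *contrast* is a variable $\int Z\,d\beta$, where $\beta$ is a finitely supported signed measure annihilating $\mathcal P$. Write $\widehat\beta(\omega)=\int e^{\imath\omega's}d\beta(s)$, and use the same notation for functions. We assume that contrasts have mean zero and

$$\operatorname{Cov}\Big(\int Z\,d\beta_1,\int Z\,d\beta_2\Big)=\int\widehat\beta_1(\omega)\overline{\widehat\beta_2(\omega)}\,\phi(\omega)\,d\omega,$$

where $\phi\ge0$ is even and $\int\min(1,\|\omega\|^{2m})\phi(\omega)\,d\omega<\infty$. The case $m=0$ is the mean zero stationary model of [VBLN].

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$.

### 2.2. Spectral estimating functions

Let $\mathcal U=[-1/2,1/2)^d$. For $\theta\in\Theta\subset\mathbb R^p$, let $K_\theta:\mathcal U^2\to\mathbb R^r$, $r\ge p$, be bounded and measurable, with

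$$K_\theta(u,v)=K_\theta(v,u),\qquad\int_{\mathcal U}K_\theta(u,v)P(u)\,du=0\quad(P\in\mathcal P,\ v\in\mathcal U). \tag{2.1}$$

The estimating functions in (1.1) are

$$G_\theta(\omega)=\iint K_\theta(u,v)\cos\{\omega'(u-v)\}\,du\,dv .$$

For example, $K(u,v)=\psi(u)\psi(v)$ gives $G=|\widehat\psi|^2$. The class also contains $\|\omega\|^{2m}\widehat g(\omega)$ for every even $g\in C_c^\infty((-1,1)^d)$. To obtain it, apply $(\nabla_u\cdot\nabla_v)^m$ to $\chi_0(u)\chi_0(v)g(u-v)/(\chi_0*\chi_0)(u-v)$. Here $\chi_0$ is smooth, even and supported in the interior of $\mathcal U$, with $\chi_0*\chi_0>0$ on the support of $g$.

*Local statistics.* Partition space into cells $\tau_n^{-1}(j+\mathcal U)$, $j\in\mathbb Z^d$. Identify a site $s$ in cell $j$ with its local coordinate $u=\tau_ns-j$, and put $Z_j(u)=Z((j+u)/\tau_n)$. Let $\mathbf p(u)\in\mathbb R^q$ list a basis of $\mathcal P$. For $x=(x_1,\dots,x_q)\in\mathcal U^q$, define

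$$\Delta_j(u;x)=\det\begin{pmatrix}\mathbf p(x_1)'&Z_j(x_1)\\ \vdots&\vdots\\ \mathbf p(x_q)'&Z_j(x_q)\\ \mathbf p(u)'&Z_j(u)\end{pmatrix}.$$

This is an interpolation residual with its denominator cleared. For $m=0$ it equals $Z_j(u)$.

Let $k=\lceil d/2\rceil$. Let $\Pi(u,y)$ be the kernel of the orthogonal projection $\Pi$ of $L^2(\mathcal U)$ onto the polynomials of degree at most $k$. For $y\in\mathcal U^k$, set

$$w(u;y)=\sum_{l=0}^k\ \prod_{i=1}^l\{1-\Pi(u,y_i)\}.$$

For $d\le2$, this is simply $1-12u'y$.

Let $N_j$ be the number of sites in cell $j$. Call the cell *usable* if $N_j\ge N_0:=q+2k+2$. For a usable cell, define

$$T_j(\theta)=\operatorname{average}\big\{K_\theta(u,v)\,w(u;y)\,w(v;\tilde y)\,\Delta_j(u;x)\,\Delta_j(v;x)\big\}, \tag{2.2}$$

where the average runs over all ordered $N_0$-tuples $(u,v,x,y,\tilde y)$ of distinct sites in the cell. For other cells, set $T_j(\theta)=0$.

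*Empirical likelihood.* Fix a nonempty open set $\mathcal D^*\subset\mathcal D_0$. Tile space by cubic blocks of $b_n^d$ cells, and let $\mathcal B_1,\dots,\mathcal B_B$ be the blocks contained in $\lambda_n\mathcal D^*$. They comprise $J=Bb_n^d$ cells, and unspecified sums over $j$ run over these cells. With $U_i(\theta)=J^{-1/2}\sum_{j\in\mathcal B_i}T_j(\theta)$, define

$$\mathcal R_n(\theta)=\sup\Big\{\prod_{i=1}^BBp_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_iU_i(\theta)=0\Big\},\qquad\ell_n(\theta)=-2\log\mathcal R_n(\theta),$$

where $\sup\emptyset=0$. Let $\widehat\theta_n$ maximize $\mathcal R_n$ over $\Theta$. The function $\mathcal R_n$ is unchanged if $Z$ is multiplied by a nonzero constant or a member of $\mathcal P$ is added to it.

### 2.3. Regularity conditions

Let $\mathcal I$ denote interpolation from $\mathcal P$ at $q$ fixed points of $\mathcal U$, chosen so that the interpolant is unique. For constants $\sigma_n>0$, which the user need not know, put

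$$Y_j=\frac{Z_j-\mathcal IZ_j}{\sigma_n},\qquad Q_j(\theta)=\iint K_\theta(u,v)Y_j(u)Y_j(v)\,du\,dv,$$

$$\phi_n(\omega)=\frac{\tau_n^d\,\phi(\tau_n\omega)}{\sigma_n^2},\qquad M_n(\theta)=\int G_\theta(\omega)\phi_n(\omega)\,d\omega .$$

Thus (1.1) says that $M_n(\theta)=0$. The law of $Z$ may depend on $n$, provided that the bounds below are uniform. A dot denotes differentiation in $\theta$.

**(R.1)** $L_n\to\infty$, $L_n^d=O(n)$, $b_n\to\infty$ and $b_n/L_n\to0$.

**(R.2)** On $\mathcal D^*$, the density $f$ is Lipschitz, is bounded away from zero, and has integrable weak derivatives up to order $k$. (For $d\le2$, the last property follows from the first.)

**(R.3)** At least one of the following holds.

(a) For some $\eta>0$, $\sup_{j,u}E|Y_j(u)|^{4+\eta}\le C$. For finite disjoint $A,A'\subset\mathbb Z^d$, the strong mixing coefficient between $\{Y_j:j\in A\}$ and $\{Y_j:j\in A'\}$ is at most $C(|A|+|A'|)^{\gamma_2}\operatorname{dist}(A,A')^{-\gamma_1}$. Here $\gamma_2\ge0$ and $\gamma_1>\max\{d(4+\eta)/\eta,\ 2d(1+2\gamma_2)\}$.

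(b) For each $l\ge2$ there is a summable function $\rho_l$ on $(\mathbb Z^d)^{l-1}$ such that, for all arguments,
$$|\operatorname{cum}\{Y_{j_1}(u_1),\dots,Y_{j_l}(u_l)\}|\le\rho_l(j_2-j_1,\dots,j_l-j_1).$$

**(R.4)** $\operatorname{Var}\{\sum_jx_j\,t'Q_j(\theta_0)\}\ge c\|t\|^2\sum_jx_j^2$ for all $t\in\mathbb R^r$ and all real $x_j$.

**(R.5)** $\Theta$ is compact and convex, with $\theta_0$ in its interior. The functions $K_\theta(u,v)$ and $\dot K_\theta(u,v)$ are bounded and Lipschitz in $\theta$, uniformly in $(u,v)$. Also, $\|M_n(\theta)-M_n(\theta_0)\|\ge c\|\theta-\theta_0\|$ on $\Theta$.

Condition (R.1) implies $J\asymp L_n^d$ and $B\to\infty$. Condition (R.5) is void when $p=0$. For $\tau_n=\sigma_n=1$, (R.3)(a) follows from the usual moment and mixing conditions on $Z$.

For $\tau_n\to\infty$, we verify (R.3) and (R.4) in two classes. Call $Z$ *regular of index* $\nu>0$ if it is of either of the following types.

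*Gaussian type.* The contrasts are jointly Gaussian, $\phi$ is $C^{d+1}$ away from the origin, and

$$\phi(\omega)\ge c(1+\|\omega\|)^{-d-2\nu},\qquad|\partial^\alpha\phi(\omega)|\le C\|\omega\|^{-d-2\nu-|\alpha|}\quad(|\alpha|\le d+1). \tag{2.3}$$

This nonparametric class contains Matérn fields, their geometrically anisotropic versions, and fractional Brownian fields.

*Shot noise type.* $Z(s)=\int a^\nu\zeta((s-x)/a)\,\widetilde N(dx,da)$. Here $\widetilde N$ is a compensated Poisson measure on $\mathbb R^d\times(0,1]$ with intensity $a^{-d-1}dx\,da$, and $\zeta\in C_c^\infty(\mathbb R^d)$ has $\int\zeta\ne0$. These familiar multiscale pulse models are non-Gaussian. They are isotropic when $\zeta$ is radial.

**Proposition 2.1.** *Let $Z$ be regular of index $\nu<m-d$, let $\inf_n\tau_n>0$, and take $\sigma_n=\tau_n^{-\nu}$. Then $\phi_n$ satisfies (2.3) uniformly in $n$, and (R.3)(b) holds. If the components of $K_{\theta_0}$ are linearly independent in $L^2(\mathcal U^2)$, then (R.4) holds as well.*

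## 3. Assessing spatial isotropy

### 3.1. Methodology

Let $d\ge2$. Choose a smooth radial function $\chi\not\equiv0$ supported in $\{\|u\|<1/4\}$. Put $\psi=\nabla^{2m}\chi$, the $m$th power of the Laplacian applied to $\chi$. A symmetric matrix $H$ with trace zero gives the kernel and estimating function

$$K^H(u,v)=\nabla\psi(u)'H\,\nabla\psi(v),\qquad G^H(\omega)=|\widehat\psi(\omega)|^2\,\omega'H\omega. \tag{3.1}$$

Letting $H$ run through a basis gives $r=d(d+1)/2-1$ functions. They involve no parameter, so we write $\ell_n$ for the test statistic. If $\phi$ is radial, they satisfy (1.1) at every scale.

To measure power, consider mean zero Gaussian fields with

$$\phi(\omega)=\{\alpha_0^2+\omega'(I+\delta_nH_0)\omega\}^{-\nu-d/2},\qquad0\le\delta_n\le1/2. \tag{3.2}$$

Here $\alpha_0>0$, and $H_0$ is symmetric with trace zero and spectral norm one.

**Theorem 1 (FD, PID or MID cases).** *Assume (R.1), (R.2), $\inf_nn/\lambda_n^d>0$ and $L_n\asymp n^{1/d}$. Use the functions (3.1), and let $0<\nu<m-d$.*

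(i) *If $Z$ is regular of index $\nu$ and $\phi$ is radial, then $\ell_n\xrightarrow{d}\chi^2_r$.*

(ii) *Under (3.2) with $\sqrt n\,\delta_n\to\infty$, we have $\ell_n\to\infty$ in probability.*

(iii) *If $\sqrt n\,\delta_n\to0$, then for every sequence of tests, the rejection probabilities under (3.2) and under its isotropic version $\delta_n=0$ differ by $o(1)$.*

Probabilities here refer to the field and the sites jointly.

### 3.2. Illustration

Take $d=2$ and $\lambda_n=n^{1/6}$, which is a MID design. The local alternatives of [VBLN] are then of larger order than $n^{-1/6}$. Theorem 1 detects anisotropy of any order larger than $n^{-1/2}$. If $\lambda_n$ is constant, the theory of [VBLN] does not apply, while Theorem 1 keeps the rate $n^{-1/2}$. In both cases the user needs an upper bound on $\nu$, and needs no model for $\phi$ or $f$.

## 4. Variogram model fitting

### 4.1. Methodology

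Dense sampling is mainly informative about the variogram near the origin. We therefore fit its exponent $2\nu$, understood in terms of higher order increments when $\nu\ge1$, and leave the rest unspecified. Suppose that, for an unknown bounded function $g$ and some $\gamma\in(0,2m]$,

$$\big|\,\|\omega\|^{d+2\nu}\phi(\omega)-g(\omega/\|\omega\|)\big|\le C\|\omega\|^{-\gamma}. \tag{4.1}$$

As in [11,12], we compare two dilations of one filter. With $\psi$ as in Section 3.1, now for any $d\ge1$, put $\psi_2(u)=2^{-d}\psi(u/2)$ and

$$K_\theta(u,v)=\psi_2(u)\psi_2(v)-4^\theta\psi(u)\psi(v),\qquad G_\theta(\omega)=|\widehat\psi(2\omega)|^2-4^\theta|\widehat\psi(\omega)|^2. \tag{4.2}$$

**Theorem 2 (FD or MID cases).** *Let $Z$ be regular of index $\nu$, where $\nu$ is interior to a compact interval $\Theta\subset(0,m-d)$. Assume (R.1), (R.2), (4.1) and $L_n^{d/2}\tau_n^{-\gamma}\to0$. Then, with the function (4.2),*
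$$\ell_n(\nu)-\ell_n(\widehat\theta_n)\xrightarrow{d}\chi^2_1,$$
*and the confidence set $\{\theta:\ell_n(\theta)-\ell_n(\widehat\theta_n)\le\chi^2_{1,1-\alpha}\}$ has diameter $O_p(L_n^{-d/2})$.*

### 4.2. Illustration

Matérn fields with any range and geometric anisotropy satisfy (4.1) with $\gamma=2$. So do the shot noise fields, by (6.10) below. Under FD sampling with $d\le3$, we may therefore take $L_n\asymp n^{1/d}$. This gives asymptotically exact confidence sets of diameter $O_p(n^{-1/2})$ for the smoothness. The procedure is the same for the Gaussian and the non-Gaussian fields.

## 5. Extensions to general frequency domain tests

The following is the main result. We interpret $\chi^2_0$ as the point mass at zero.

**Theorem 3 (FD, PID or MID cases).** *Assume (R.1)–(R.5).*

(i) *Suppose that (1.1) holds at $\theta_0$, or more generally that $L_n^{d/2}M_n(\theta_0)\to0$. Then, under the joint law of the field and the sites,*
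$$-2\log\big[\mathcal R_n(\theta_0)/\mathcal R_n(\widehat\theta_n)\big]\xrightarrow{d}\chi^2_p\qquad\text{and}\qquad-2\log\mathcal R_n(\widehat\theta_n)\xrightarrow{d}\chi^2_{r-p}.$$
*Moreover, for each $x\ge0$,*
$$\sup\{\|\theta-\theta_0\|:\ \ell_n(\theta)\le\ell_n(\widehat\theta_n)+x\}=O_p(L_n^{-d/2}).$$

(ii) *If in addition $L_n^d\log n=o(n)$, the conclusions of (i) hold conditionally on $X_1,X_2,\dots$, almost surely.*

(iii) *If instead $\theta_0$ minimizes $\|M_n\|$ over $\Theta$ and $L_n^{d/2}\|M_n(\theta_0)\|\to\infty$, then $-2\log\mathcal R_n(\widehat\theta_n)\to\infty$ in probability.*

No scaling factor multiplies the log-ratios, and no distinction between slow and fast infill is needed.

**Remark 1.** Separability fits this framework. Take $d=2$, $m=0$, $\tau_n=1$ and bounded functions $g_1,g_2$ on $[-1/2,1/2)$. The functions
$$\{|\widehat g_1(\omega_1)|^2-\theta|\widehat g_2(\omega_1)|^2\}\,|\widehat g_i(\omega_2)|^2,\qquad i=1,2,$$
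satisfy (1.1) at some $\theta_0$ when $\phi$ factors. Under (R.1)–(R.5), they give a $\chi^2_1$ test. We make no claim for separable fields as $\tau_n\to\infty$.

The next result shows that the rate $L_n^{-d/2}$ cannot be improved. It is a quantitative form of classical results on the equivalence of Gaussian measures (cf. [23], Chapter 4).

**Theorem 4.** *Let $Z$ be a mean zero stationary Gaussian field whose spectral density satisfies the lower bound in (2.3). Let $\inf_n\tau_n>0$ and $L_n\ge1$, and let $h\in C_c^\infty(\mathbb R^d)$ be real and even. There is $\delta_0>0$ such that, for $|\delta|\le\delta_0$,*
$$\phi(\omega)+\delta\,\tau_n^{-d-2\nu}h(\omega/\tau_n)$$
*is a spectral density. The laws of the data under this density and under $\phi$ are within total variation distance $C|\delta|L_n^{d/2}$.*

With $\sigma_n=\tau_n^{-\nu}$, this perturbation shifts $\int G\phi_n$ by $\delta\int Gh$, for any bounded $G$. Hence no test detects all violations of size $o(L_n^{-d/2})$. For $\tau_n=1$ this is the barrier $\lambda_n^{-d/2}$ described in the introduction, and it applies to every choice of test statistic.

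## 6. Theoretical development and proofs

By scale invariance, we compute $T_j$ from $Z/\sigma_n$. We write $L=L_n$. The *allocation* $\mathcal A$ records which cell contains each site. Given $\mathcal A$, the sites are independent, and those in cell $j$ have local coordinates with density

$$f_j=F_j\Big/\int_{\mathcal U}F_j,\qquad F_j(u)=f((j+u)/L).$$

By (R.2), $f_j=1+O(1/L)$ uniformly. With $e_u(\omega)=e^{\imath\omega'u}-(\mathcal Ie^{\imath\omega'\cdot})(u)$, we have

$$\operatorname{Cov}\{Y_j(u),Y_{j'}(v)\}=\int e^{\imath\omega'(j-j')}e_u(\omega)\overline{e_v(\omega)}\,\phi_n(\omega)\,d\omega. \tag{6.1}$$

Taylor's theorem gives $|e_u(\omega)|\le C\min(1,\|\omega\|^m)$.

We use two standard bounds. Suppose that a function $S$ of independent variables changes by at most $d_i$ when its $i$th argument is changed. Then $\operatorname{Var}S\le\sum d_i^2$ by the Efron–Stein inequality, and $P(|S-ES|>x)\le2\exp(-2x^2/\sum d_i^2)$ by [17].

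### 6.1. Bias and normal approximation

A *cell form* is a finite sum $\sum_a\beta_aY_j(u_a)Y_j(v_a)$, with nonrandom points and coefficients and $\sum_a|\beta_a|\le C$. Either part of (R.3) gives bounded fourth moments of $Y_j(u)$, so cell forms have bounded second moments.

A column operation replaces $Z_j/\sigma_n$ by $Y_j$ in $\Delta_j$. Expansion along the last column then writes $\Delta_j$ as a combination of values of $Y_j$ with bounded coefficients. Therefore, given the sites, each entry of $T_j(\theta)$ and $\dot T_j(\theta)$ is a cell form.

**Lemma 6.1.** *There are $\mathcal A$-measurable numbers $c_j$, which vanish for unusable cells and lie in $[c,C]$ for usable cells, and constants $\epsilon_j\ge0$ with $\sum_j\epsilon_j=o(J^{1/2})$, such that*

$$E\big[\,\|E(T_j(\theta)\mid Z,\mathcal A)-c_jQ_j(\theta)\|^2\,\big|\,\mathcal A\big]\le C\epsilon_j^2. \tag{6.2}$$

*Moreover, $EQ_j(\theta)=M_n(\theta)$. Both statements also hold for the derivatives in $\theta$.*

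**Proof.** The difference $e_u(\omega)-e^{\imath\omega'u}$ is a polynomial of degree less than $m$ in $u$. Hence $EQ_j=M_n$ follows from (6.1), (2.1) and Fubini's theorem.

Let $\Delta^0(x)=\det(\mathbf p(x_1),\dots,\mathbf p(x_q))$, with $\Delta^0=1$ if $q=0$. Expansion along the last row shows that $\Delta_j(u;x)-\Delta^0(x)Y_j(u)$ belongs to $\mathcal P$ as a function of $u$. By (2.1),

$$\iint K_\theta(u,v)\Delta_j(u;x)\Delta_j(v;x)\,du\,dv=\Delta^0(x)^2Q_j(\theta). \tag{6.3}$$

For a usable cell, put $c_j=\int\Delta^0(x)^2\prod_if_j(x_i)\,dx$. This lies in $[c,C]$ because $\Delta^0$ is a nonzero polynomial.

Integrating $w(u;y)$ against $\prod_if_j(y_i)$ gives $\bar w_j(u)=\sum_{l=0}^k\{1-\Pi f_j(u)\}^l$. Summing the geometric series,

$$\bar w_jf_j-1=-(1-\Pi f_j)^{k+1}+\bar w_j\,(f_j-\Pi f_j).$$

Since $\Pi f_j=1+O(1/L)$ uniformly, it follows that

$$\epsilon_j:=\|\bar w_jf_j-1\|_{L^1(\mathcal U)}\le CL^{-k-1}+C\|F_j-\Pi F_j\|_{L^1(\mathcal U)}.$$

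Choose a polynomial $P_j$ of degree at most $k$ such that all derivatives of $F_j-P_j$ of order at most $k$ have mean zero on $\mathcal U$. The operator $\Pi$ is bounded on $L^1$ and fixes $P_j$. Applying Poincaré's inequality $k$ times and changing variables gives

$$\sum_j\|F_j-\Pi F_j\|_{L^1(\mathcal U)}\le CL^{d-k}\sum_{|\alpha|=k}\big\|\partial^\alpha f-(\partial^\alpha f)_L\big\|_{L^1(\mathbb R^d)}.$$

Here $\partial^\alpha f$ is extended by zero outside $\mathcal D^*$, and $(\cdot)_L$ denotes averaging over the cubes $L^{-1}(j+\mathcal U)$. Such averages converge in $L^1$. Hence $\sum_j\epsilon_j=o(L^{d-k})=o(J^{1/2})$, because $k\ge d/2$.

Given $\mathcal A$, each tuple in (2.2) is i.i.d. with density $f_j$. Thus $E(T_j\mid Z,\mathcal A)$ is obtained by inserting the factor $(\bar w_jf_j)(u)(\bar w_jf_j)(v)$ on the left of (6.3) and averaging over $x$. This factor differs from one by at most $C\epsilon_j$ in $L^1(\mathcal U^2)$. Minkowski's integral inequality now gives (6.2). The kernel $\dot K_\theta$ also satisfies (2.1), so the same proof applies to it. $\square$

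**Lemma 6.2.** *Let $\xi_j$ be centered cell forms, which may depend on $n$.*

(i) *There is a summable function $\rho$, independent of $n$ and of the forms, with $|\operatorname{Cov}(\xi_j,\xi_{j'})|\le\rho(j-j')$.*

(ii) *If $A=A_n\subset\mathbb Z^d$ and $|A|\to\infty$, then $S=|A|^{-1/2}\sum_{j\in A}\xi_j$ satisfies*
$$Ee^{\imath tS}-e^{-t^2\operatorname{Var}(S)/2}\to0\qquad(t\in\mathbb R).$$

(iii) *Statements (i) and (ii) also hold conditionally on any sequence of allocations, when $\xi_j$ is a conditionally centered linear combination, with bounded coefficients, of entries of $T_j(\theta)$ or $\dot T_j(\theta)$.*

**Proof.** *Under (R.3)(b).* Arrange the factors of $l$ products $Y_{j_i}(u_i)Y_{j_i}(v_i)$ in $l$ rows of two. By the product theorem for cumulants ([4], Theorem 2.3.2), the joint cumulant of the products is a sum, over the partitions of this table that connect all rows, of the products of the cumulants of the parts. Singletons contribute zero. Bound every other factor by (R.3)(b).

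Order the parts so that the first meets row one and each later part shares a row with an earlier part. Fix $j_1$, and sum over the newly appearing indices of each part, starting from the last part. Every such sum is bounded by a constant. For $l=2$ this proves (i). For $l\ge3$ it shows that the $l$th cumulant of $S$ is $O(|A|^{1-l/2})$. The method of moments, along subsequences on which the variance converges, gives (ii).

*Under (R.3)(a).* We follow Bolthausen's method [3]. Variables with strong mixing coefficient $\alpha$ satisfy $|\operatorname{Cov}(\xi,\xi')|\le8\alpha^{1-2/s}\|\xi\|_s\|\xi'\|_s$ for $2<s\le\infty$ ([6], Section 1.2). Choose $s\in(2,2+\eta/2)$ with $\gamma_1(1-2/s)>d$. Cell forms are bounded in $L^{2+\eta/2}$, so (i) follows. The same inequality shows that the normalized sum of the tails $\xi_j\mathbb 1(|\xi_j|>x)$ has uniformly small variance for large $x$. It therefore suffices to prove (ii) for bounded centered variables $\xi_j$, each a function of $Y_j$.

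Put $a=|A|$, $R=a^{1/(4d)}$ and $S_j=a^{-1/2}\sum_{j'\in A,\,\|j'-j\|\le R}\xi_{j'}$. For bounded $t$,
$$e^{\imath tS}=e^{\imath t(S-S_j)}+\imath tS_je^{\imath tS}+O(S_j^2).$$
Substitute this into $\frac d{dt}Ee^{\imath tS}=\imath a^{-1/2}\sum_{j\in A}E\xi_je^{\imath tS}$. By mixing, the first term contributes $O(a^{1/2+\gamma_2}R^{-\gamma_1})=o(1)$. By summability of the covariances, the third contributes $O(a^{-1/2}R^d)=o(1)$.

For the second term, $a^{-1/2}\sum_{j\in A}\xi_jS_j$ has mean $\operatorname{Var}(S)+o(1)$. Its variance is $O(R^{3d}/a)=o(1)$. Indeed, each pair of indices $j,j''$ contributes $O(R^{2d})$ covariances of products, and these are bounded by $C$ when $\|j-j''\|\le3R$ and by $C\|j-j''\|^{-\gamma_1}$ otherwise. Hence
$$\frac d{dt}Ee^{\imath tS}=-t\operatorname{Var}(S)\,Ee^{\imath tS}+o(1)$$
locally uniformly in $t$. Integration gives (ii).

*Part (iii).* Work conditionally on $\mathcal A$, and let $D_j$ be the mean of $\xi_j$ given the sites. The $D_j$ are independent, centered and bounded. The conditional covariance formula gives (i), after enlarging $\rho(0)$.

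Let $v$ be the variance of $S$ given the sites. Moving the sites within one cell changes $v$ by $O(1/|A|)$, so $v-Ev\to0$ in probability. Since (ii) holds for every sequence of cell forms, it holds uniformly over site configurations. Consequently,
$$Ee^{\imath tS}=e^{-t^2Ev/2}\,E\exp\Big(\imath t|A|^{-1/2}\sum_{j\in A}D_j\Big)+o(1).$$
Lindeberg's theorem and the identity $\operatorname{Var}S=Ev+|A|^{-1}\sum_{j\in A}ED_j^2$ complete the proof. $\square$

### 6.2. A key result for the spatial test statistics

There is $c_0>0$ such that at least $c_0J$ cells are usable with probability tending to one. To see this, count the cells containing at least $N_0$ of the first $\min(n,J)\asymp J$ sites. Each cell has probability at least $c/J$, so the Poisson approximation shows that the count has mean at least a positive multiple of $J$. Its variance is $O(J)$ by the Efron–Stein inequality.

We argue conditionally in two settings.

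* **Setting A.** Condition on an arbitrary sequence of allocations with at least $c_0J$ usable cells.
* **Setting B.** Assume $L^d\log n=o(n)$, and condition on $X_1,X_2,\dots$, outside a null set.

A limit that holds along every sequence in Setting A holds uniformly over such allocations, and therefore also unconditionally.

Write $P_*$ and $E_*$ for the conditional probability and expectation in either setting. Define

$$U_i^*=U_i(\theta_0)-E_*U_i(\theta_0),\qquad W^*=\sum_iU_i^*,\qquad V_n=\operatorname{Var}_*(W^*),\qquad\bar c=J^{-1}\sum_jc_j,$$

$$W(\theta)=\sum_iU_i(\theta),\qquad z(\theta)=J^{1/2}\{\|M_n(\theta_0)\|+\|\theta-\theta_0\|\}.$$

**Proposition 6.1.** *Assume (R.1)–(R.5). In either setting, $\bar c$ and the eigenvalues of $V_n$ eventually lie in $[c,C]$, and the following hold under $P_*$.*

(i) *$V_n^{-1/2}W^*\xrightarrow{d}N(0,I_r)$, $\ \sum_iU_i^*U_i^{*\prime}=V_n+o_p(1)$ and $\max_i\|U_i^*\|=o_p(1)$.*

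(ii) *Uniformly over $\Theta$,*
$$W(\theta)=W^*+\bar cJ^{1/2}M_n(\theta)+o_p(1)\{1+z(\theta)\},$$
$$\sum_i\|U_i(\theta)-U_i^*\|^2=o_p(1)\{1+z(\theta)\}^2 .$$

**Proof.** *Step 1: means and variances in Setting A.* Put $R_j=E_*T_j(\theta_0)-c_jM_n(\theta_0)$. Lemma 6.1 gives $\|R_j\|\le C\epsilon_j$, and hence

$$J^{-1/2}\sum_jR_j\to0,\qquad J^{-1}\sum_i\Big\|\sum_{j\in\mathcal B_i}R_j\Big\|^2\to0. \tag{6.4}$$

It also gives, for each $\theta$,

$$J^{-1}\sum_jE_*\dot T_j(\theta)-\bar c\dot M_n(\theta)\to0. \tag{6.5}$$

The bounds on $\bar c$ are immediate, and Lemma 6.2 bounds $V_n$ above. For a unit vector $t$, conditioning on $Z$ and using (6.2) and (R.4) yields

$$(t'V_nt)^{1/2}\ge\Big[\operatorname{Var}_*\Big\{J^{-1/2}\sum_jc_jt'Q_j(\theta_0)\Big\}\Big]^{1/2}-CJ^{-1/2}\sum_j\epsilon_j\ge c-o(1).$$

*Step 2: the same facts in Setting B.* Put $\bar N=n/L^d$, so that $\bar N/\log n\to\infty$. Chernoff's bound, $J=O(n)$ and the Borel–Cantelli lemma show that, almost surely, $\min_jN_j\ge c\bar N$ for all large $n$. Condition on an allocation with this property.

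Let $D_j=E(T_j(\theta_0)\mid X_1,\dots,X_n)-E(T_j(\theta_0)\mid\mathcal A)$. A given site occurs in a fraction $N_0/N_j$ of the tuples in its cell. Moving it within the cell therefore changes $D_j$ by at most $C/N_j$. For any set $A$ of cells and any $x>0$, the bounded differences inequality gives

$$P\Big(\Big\||A|^{-1/2}\sum_{j\in A}D_j\Big\|>x\ \Big|\ \mathcal A\Big)\le Ce^{-cx^2\bar N}.$$

Apply this to each block and to the union of the blocks. Together with Step 1, a union bound and the Borel–Cantelli lemma give (6.4) almost surely. The same argument gives (6.5) on a countable dense subset of $\Theta$.

By Lemma 6.2(i), moving one site within cell $j$ changes the matrix $V_n$ of Setting B by $O(1/(JN_j))$. The same inequality therefore gives $V_n-E(V_n\mid\mathcal A)\to0$ almost surely. Finally, $E(V_n\mid\mathcal A)$ differs from the matrix of Setting A by $J^{-1}\sum_j\operatorname{Var}(D_j\mid\mathcal A)=O(1/\bar N)$. The eigenvalue bounds follow.

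*Step 3: part (i).* Lemma 6.2 applies in both settings and gives the normal limit. For the other claims, fix $t\in\mathbb R^r$ and put $S_i=B^{1/2}t'U_i^*$. The fraction of cells $j$ in a block for which $j+h$ leaves the block is at most $\min(1,\|h\|_1/b_n)$. Therefore

$$\Big|B^{-1}\sum_iE_*S_i^2-t'V_nt\Big|+\max_{i\ne i'}|E_*S_iS_{i'}|\le C\sum_h\rho(h)\min(1,\|h\|_1/b_n)\to0. \tag{6.6}$$

Take any sequence of pairs of distinct blocks, and pass to a subsequence on which their variances converge. By Lemma 6.2, the Cramér–Wold device and (6.6), $(S_i,S_{i'})$ converges to a pair of independent, possibly degenerate, normal variables. The second moments converge to those of the limit. As the sequence of pairs was arbitrary,

$$\lim_{x\to\infty}\limsup_n\max_iE_*(S_i^2-x)_+=0,\qquad\max_{i\ne i'}|\operatorname{Cov}_*(S_i^2\wedge x,\ S_{i'}^2\wedge x)|\to0\quad(x>0).$$

Truncation and Chebyshev's inequality give $B^{-1}\sum_i(S_i^2-E_*S_i^2)=o_p(1)$. The first relation and a union bound give $\max_iS_i^2/B=o_p(1)$. With (6.6) and polarization, this proves (i).

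*Step 4: part (ii).* Let $\Lambda_j$ be the average of $|\Delta_j(u;x)\Delta_j(v;x)|$ over the tuples in (2.2), with $\Lambda_j=0$ for unusable cells. Then $E_*\Lambda_j^2\le C$, and both $T_j$ and $\dot T_j$ are Lipschitz in $\theta$ with constant $C\Lambda_j$.

By (6.5) and the covariance bound in Lemma 6.2, $J^{-1}\sum_j\dot T_j-\bar c\dot M_n$ tends to zero in probability at each point of a dense set. Its Lipschitz constant is $O_p(1)$, so the convergence is uniform on $\Theta$. Integrating along the segment from $\theta_0$ to $\theta$ and using (6.4) gives the first expansion.

For the second expansion,

$$\|U_i(\theta)-U_i^*\|\le J^{-1/2}\Big\|\sum_{j\in\mathcal B_i}R_j\Big\|+C\,z(\theta)\,J^{-1}\sum_{j\in\mathcal B_i}(1+\Lambda_j).$$

Now use (6.4) and $E_*\sum_i\{J^{-1}\sum_{j\in\mathcal B_i}(1+\Lambda_j)\}^2\le C/B\to0$. $\square$

### 6.3. Proof of Theorem 3

We work under $P_*$. Setting A gives parts (i) and (iii), and Setting B gives part (ii). By the convex duality of EL ([19], Section 3.14),

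$$\ell_n(\theta)=\sup_t\ 2\sum_i\log\{1+t'U_i(\theta)\}, \tag{6.7}$$

where the logarithm is $-\infty$ at nonpositive arguments. In particular, $\ell_n$ is lower semicontinuous, so $\widehat\theta_n$ exists.

*Localization.* In all three parts, $J^{1/2}\|M_n(\theta)\|\ge cz(\theta)-C$. In (i) and (ii), this follows from (R.5) and $J^{1/2}M_n(\theta_0)\to0$. In (iii), it follows from $\|M_n(\theta)\|\ge\|M_n(\theta_0)\|$ and the resulting bound $2\|M_n(\theta)\|\ge c\|\theta-\theta_0\|$. By Proposition 6.1(ii), with probability tending to one,

$$\|W(\theta)\|\ge cz(\theta)-\|W^*\|-C\qquad\text{for all }\theta\in\Theta.$$

Fix $z_0\ge1$. When $z(\theta)\ge z_0$, choose $t$ of length $z_0/z(\theta)$ in the direction of $W(\theta)$. Proposition 6.1 gives, uniformly over these $\theta$,

$$\max_i|t'U_i(\theta)|=o_p(1),\qquad\sum_i\{t'U_i(\theta)\}^2\le2\operatorname{tr}V_n+o_p(1).$$

Use $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, in (6.7). With probability tending to one,

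$$\inf_{z(\theta)\ge z_0}\ell_n(\theta)\ge cz_0-2\|W^*\|-C, \tag{6.8}$$

where $c$ and $C$ do not depend on $z_0$. In part (iii), $\inf_\Theta z\to\infty$, so (6.8) proves the claim.

*Local expansion.* Now suppose that $J^{1/2}M_n(\theta_0)\to0$. Write $\theta=\theta_0+J^{-1/2}h$ and $\Gamma_n=\bar c\dot M_n(\theta_0)$. By (R.5), the singular values of $\Gamma_n$ lie in $[c,C]$. Uniformly for bounded $h$, Proposition 6.1 gives

$$W(\theta)=W^*+\Gamma_nh+o_p(1),\qquad\sum_iU_i(\theta)U_i(\theta)'=V_n+o_p(1),\qquad\max_i\|U_i(\theta)\|=o_p(1).$$

The objective in (6.7) is therefore $2t'(W^*+\Gamma_nh)-t'V_nt+o_p(1)$, uniformly for bounded $t$ and $h$. It is concave, vanishes at $t=0$, and is negative on a large sphere with high probability. Its supremum is then attained inside that sphere. Hence, uniformly for bounded $h$,

$$\ell_n(\theta_0+J^{-1/2}h)=\|V_n^{-1/2}(W^*+\Gamma_nh)\|^2+o_p(1). \tag{6.9}$$

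In particular, $\ell_n(\widehat\theta_n)\le\ell_n(\theta_0)=O_p(1)$. With (6.8), this proves the $O_p(L^{-d/2})$ assertion, which includes $J^{1/2}(\widehat\theta_n-\theta_0)=O_p(1)$. The minimizer of the quadratic in (6.9) is also $O_p(1)$, so we may minimize both sides. Let $P_n$ be the orthogonal projection onto the column space of $V_n^{-1/2}\Gamma_n$. Then

$$\ell_n(\widehat\theta_n)=\|(I-P_n)V_n^{-1/2}W^*\|^2+o_p(1),$$
$$\ell_n(\theta_0)-\ell_n(\widehat\theta_n)=\|P_nV_n^{-1/2}W^*\|^2+o_p(1).$$

The matrix $P_n$ has rank $p$ and is nonrandom under $P_*$. Along any subsequence on which it converges, Proposition 6.1(i) gives the two chi-square limits. They therefore hold along the full sequence. $\square$

### 6.4. Proof of Proposition 2.1

*Spectral bounds.* A shot noise field has spectral density

$$\phi(\omega)=(2\pi)^{-d}\int_0^1a^{2\nu+d-1}|\widehat\zeta(a\omega)|^2\,da. \tag{6.10}$$

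The range $a\le c/(1+\|\omega\|)$ gives the lower bound in (2.3). The rapid decay of $\widehat\zeta$ and its derivatives gives the upper bounds. For either type of field, $\phi_n(\omega)=\tau_n^{d+2\nu}\phi(\tau_n\omega)$. The upper bounds in (2.3) are invariant under this rescaling, and the lower bound is preserved because $\inf_n\tau_n>0$.

*Cumulants of Gaussian fields.* Only covariances need to be bounded. For each fixed $\alpha$, the derivative $\partial_\omega^\alpha e_u$ is bounded, and is $O(\|\omega\|^{m-|\alpha|})$ for $\|\omega\|\le1$, uniformly in $u$. For $|\alpha|\le d+1$, it follows that

$$|\partial^\alpha(e_u\overline{e_v}\phi_n)(\omega)|\le C\begin{cases}\|\omega\|^{2m-d-2\nu-|\alpha|},&\|\omega\|\le1,\\ \|\omega\|^{-d-2\nu},&\|\omega\|>1.\end{cases}$$

Since $2m-2\nu>2d\ge d+1$, these bounds are integrable, and integration by parts produces no boundary terms. Integrating by parts $d+1$ times in (6.1) gives the summable bound $C(1+\|j-j'\|)^{-d-1}$.

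*Cumulants of shot noise fields.* The intensity is invariant under dilation. Thus $\tau_n^\nu Z(\cdot/\tau_n)$ has the same representation as $Z$, with $a\in(0,\tau_n]$. The joint cumulant of $l\ge2$ compensated Poisson integrals is the integral of the product of their integrands against the intensity.

The contrast defining $Y_j(u)$ involves at most $q+1$ points. Applied to $\zeta((\cdot-x)/a)$, it is $O(\min(1,a^{-m}))$ by Taylor's theorem. It vanishes unless $x$ is within distance $Ca$ of one of those points. We may therefore take

$$\rho_l(h_2,\dots,h_l)=C_l\int_0^\infty a^{l\nu-1}\min(1,a^{-lm})\,\mathbb 1\{\max_i\|h_i\|\le C(1+a)\}\,da .$$

Its sum is at most a constant times $\int_0^\infty a^{l\nu-1}\min(1,a^{-lm})(1+a)^{(l-1)d}\,da$. This is finite because $m>\nu+d$.

*Nondegeneracy.* For a finite signed measure $\mu$ on $\mathbb R^{2d}$, put

$$\|\mu\|_n^2=\iint|\widehat\mu(\omega_1,\omega_2)|^2\phi_n(\omega_1)\phi_n(\omega_2)\,d\omega_1\,d\omega_2 .$$

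Fix an integer $s\ge d+2\nu$. For $\Psi\in C_c^\infty(\mathbb R^{2d})$, Fourier inversion, the Cauchy–Schwarz inequality and the lower bound on $\phi_n$ give

$$\Big|\int\Psi\,d\mu\Big|^2\le C\|\mu\|_n^2\sum_{|\alpha|\le s}\|\partial^\alpha\Psi\|_{L^2}^2. \tag{6.11}$$

Let $\|t\|=1$, and let $\mu$ have density $\sum_jx_jt'K_{\theta_0}(u-j,v-j)$, with the kernel extended by zero. By (6.1) and (2.1), the variance in (R.4) equals $2\|\mu\|_n^2$ plus a fourth cumulant term. That term vanishes for Gaussian fields. For shot noise fields it equals

$$\int_0^{\tau_n}\!\!\int\Big\{\int\zeta\Big(\frac{u-x}a\Big)\zeta\Big(\frac{v-x}a\Big)\,d\mu(u,v)\Big\}^2a^{4\nu-d-1}\,dx\,da\ \ge0 .$$

By linear independence and $L^2$ approximation, there is a smooth $\mathbb R^r$-valued $\widetilde K$, supported in the interior of $\mathcal U^2$, such that $\iint(t'\widetilde K)(t'K_{\theta_0})\ge c$ for all unit $t$. Take $\Psi(u,v)=\sum_jx_jt'\widetilde K(u-j,v-j)$. Its summands have disjoint supports, so (6.11) gives $(\sum_jx_j^2)^2\le C\|\mu\|_n^2\sum_jx_j^2$. This proves (R.4). $\square$

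### 6.5. Proof of Theorem 4

For covariance matrices $\Sigma_0>0$ and $\Sigma_1$, let $x_i$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$, and put $\Xi^2=\sum_ix_i^2$. Then

$$d_{TV}\{N(0,\Sigma_0),N(0,\Sigma_1)\}\le2\Xi. \tag{6.12}$$

This is trivial if $\Xi>1/2$. Otherwise the Kullback–Leibler divergence $\frac12\sum_i\{x_i-\log(1+x_i)\}$ is at most $\Xi^2/2$, and Pinsker's inequality applies.

After rescaling, the two spectral densities are $\phi_n$ and $\phi_n+\delta h$. The second is positive for small $|\delta|$, because $\phi_n\ge c$ on the support of $h$. Condition on the rescaled sites $u_i=\tau_ns_i\in L[-1/2,1/2]^d$, which are almost surely distinct. Let $\Sigma_0$ and $\Sigma_1$ be the two covariance matrices. They are positive definite, and $(\Sigma_1-\Sigma_0)_{il}=\delta\widehat h(u_i-u_l)$.

Put $A=\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_0^{-1}$, and let $\mu$ place mass $A_{il}$ at $(u_i,u_l)$. Take $\chi_1\in C_c^\infty(\mathbb R^d)$ equal to one on $[-1/2,1/2]^d$, and set

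$$\Psi(u,v)=\delta\,\chi_1(u/L)\,\chi_1(v/L)\,\widehat h(u-v).$$

Then $\int\Psi\,d\mu=\operatorname{tr}\{A(\Sigma_1-\Sigma_0)\}=\Xi^2$ and $\|\mu\|_n^2=\operatorname{tr}\{(A\Sigma_0)^2\}=\Xi^2$. Since $\widehat h$ is a Schwartz function and $L\ge1$, the sum in (6.11) is at most $C\delta^2L^d$. That inequality uses only the lower bound on $\phi_n$, and it gives $\Xi^2\le C\delta^2L^d$. Apply (6.12) and average over the sites. $\square$

### 6.6. Proofs of Theorems 1 and 2

The kernels (3.1) and (4.2) satisfy (2.1) by integration by parts. In both theorems, $\inf_n\tau_n>0$.

*Theorem 1.* The partial derivatives of $\psi$ are linearly independent, as their Fourier transforms show. The components of the kernel are therefore linearly independent, and Proposition 2.1 gives (R.3) and (R.4). Under isotropy $M_n=0$, so part (i) follows from Theorem 3(i).

The densities (3.2) satisfy (2.3) uniformly in $\delta_n$. Writing $\delta$ for $\delta_n$, we have

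$$-\frac d{d\delta}\int G^{H_0}\phi_n=\Big(\nu+\frac d2\Big)\int\frac{|\widehat\psi(\omega)|^2(\omega'H_0\omega)^2}{\{\alpha_0^2\tau_n^{-2}+\omega'(I+\delta H_0)\omega\}^{\nu+d/2+1}}\,d\omega\ \ge c$$

for $0\le\delta\le1/2$. The integral $\int G^{H_0}\phi_n$ vanishes at $\delta=0$ and is a fixed linear combination of the components of $M_n$. Hence $\|M_n\|\ge c\delta_n$, and part (ii) follows from Theorem 3(iii).

The ratio of (3.2) to its isotropic version is $1+O(\delta_n)$, uniformly in $\omega$. At any $n$ distinct sites, the covariance matrices therefore satisfy $-C\delta_n\Sigma_0\le\Sigma_1-\Sigma_0\le C\delta_n\Sigma_0$. Thus $\Xi^2\le Cn\delta_n^2$, and (6.12) proves part (iii). $\square$

*Theorem 2.* The supports of $\psi$ and $\psi_2$ differ, so $K_\nu\ne0$. Proposition 2.1 then gives (R.3) and (R.4). Also,

$$M_n(\theta)-M_n(\nu)=(4^\nu-4^\theta)\int|\widehat\psi|^2\phi_n,$$

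and the last integral is bounded away from zero. This gives (R.5).

The change of variables $\omega\mapsto\omega/2$ in the first term of (4.2) shows that $\int G_\nu(\omega)\|\omega\|^{-d-2\nu}g(\omega/\|\omega\|)\,d\omega=0$. By (4.1),

$$|M_n(\nu)|\le C\tau_n^{-\gamma}\int|G_\nu(\omega)|\,\|\omega\|^{-d-2\nu-\gamma}\,d\omega .$$

The integral is finite, because $|G_\nu(\omega)|\le C\min(1,\|\omega\|^{4m})$ and $4m>2\nu+\gamma$. Hence $L^{d/2}M_n(\nu)\to0$, and Theorem 3(i) applies. $\square$

## 7. Conclusions

Under the conditions of Section 2.3, chi-square calibration of spectral moment tests does not require an expanding region. The precision is governed by the number $L_n^d$ of cells, which can be of the same order as the sample size. For the Gaussian and shot noise fields considered here, this gives an isotropy test that is valid under FD, PID and MID sampling. The test attains the optimal rate against geometrically anisotropic Matérn alternatives.

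The optimality statements concern rates. Disjoint cells and determinant weights may lose a considerable constant factor, and we have not studied finite sample performance or the choice of $m$, $\tau_n$ and $b_n$. Measurement error is not treated. It also remains open whether the chi-square limits can be obtained conditionally on the sites when $L_n^d\asymp n$.
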